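# From Local to Global Causes: Separating the Causes of Actions under Soft Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Identifiability theory for world action models assumes that actions depend on a fixed set of latent variables and that the demonstrations are fitted exactly. The models themselves use soft sparsity: most of the dependence falls on $k$ variables, and these change with the state. We prove that soft sparsity of the gradient forces a global separation of causes from nuisance variables. Let $\pi$ be a $C^1$ function on $[0,1]^n$. Suppose that its gradient everywhere has $\ell_1$ norm at most $1$, with mass at most $\delta\le 1/2$ outside its $k$ largest entries. Then $\pi$ is *uniformly* within $8\delta$ of a function of $(2/\delta)^{O(k)}$ variables, whatever $n$ is. Under an $\ell_p$ bound on the gradient with $p<1$, the number of variables is $\exp(O(\delta^{-p/(1-p)}))$. Both exponents have the optimal order. This is a sup-norm counterpart of the junta theorems of Friedgut and Austin. We also prove that, under an overlap condition that allows dependent latent variables, $O(\log n)$ demonstrations control the error of every softly sparse policy at every state, and hence under every intervention. The coefficient of $\log n$ again has an exponent of the optimal order. With an $\ell_1$ bound alone, or without continuity of the gradient, this guarantee needs $2^n$ demonstrations.

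## 1 Introduction

A robot loading a dishwasher responds to the handle of a mug while it reaches, and to the position of the rack while it lets go. At each moment a few quantities govern its motion and many others affect it slightly. We would like to conclude that most of the kitchen is irrelevant, so that someone can rearrange all of it without disturbing the robot. But a rearrangement is a large change, and the quantities that matter can switch many times along the way.

Cheng et al. (2026) formalize the separation of causes from nuisance variables for world action models (WAMs). Under a pathwise coupling and nondegeneracy conditions, they show that a constraint on the support of the action Jacobian identifies the action-relevant latent variables as a block. That support is a union over all states, so a variable counts as relevant if it has any effect anywhere. Their model, CWAM, uses a different kind of sparsity. It penalizes the routing mass outside the top $k$ tokens, chosen anew at each state. If the Jacobian is sparse only in this sense, its support can contain every variable, and the identified block is the whole scene. Their guarantee also needs an exact match of distributions, so it does not cover scenes that finitely many demonstrations leave unseen.

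Other identifiability results based on sparsity also use exact zeros and an exact fit (Lachapelle et al., 2022; Zheng et al., 2022, 2026a, 2026b; Matthes et al., 2025). State-dependent causes appear in reinforcement learning (Pitis et al., 2020), and approximately sparse gradients with changing support appear in zeroth-order optimization (Cai et al., 2022). Those works use the structure locally. DeVore et al. (2011) recover a function uniformly from chosen queries, assuming that it is close to a function of few variables.

Results that derive such closeness are called junta theorems. Boolean functions of low sensitivity or degree depend on boundedly many variables (Simon, 1983; Nisan & Szegedy, 1994), and those of low total influence do so approximately (Friedgut, 1998). The closest result to ours is by Austin (2016). It implies that a function on $[0,1]^n$ with gradient bounded in $\ell_1$ is close to a function of boundedly many variables *on average under the uniform measure*. An average guarantee does not exclude causal confusion (de Haan et al., 2019), because an intervention can move the state into a set of tiny probability. This leads to the question:

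> *If a few variables account for most of the action at each state, is there one small set that accounts for it at all states, and can finitely many demonstrations reveal its effects?*

We answer both parts positively. We first observe that an $\ell_1$ bound on the gradient is insufficient, as is exact sparsity at almost every state of a nonsmooth policy (Prop. 1). We then prove that a $C^1$ policy with a softly sparse gradient has a fixed set of causes whose size is independent of the dimension (Thm. 1). The set is obtained by thresholding average gradients, and the other variables can be overwritten jointly and arbitrarily with little effect. This determines exactly which bounded gradient constraints give dimension-free separation (Cor. 1).

Next, we prove that logarithmically many demonstrations suffice to turn agreement on the data into agreement at every state (Thm. 2). Both bounds have exponents of the optimal order in high dimension (Thm. 3). Finally, we give an estimator for noisy demonstrations seen through an unknown observation map, with a closed-loop guarantee in every test environment (Thm. 4).

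## 2 Problem setup

**Data.** Demonstrations are pairs $(o_t,a_t)_{t=1}^N$ generated from latent states $s_t\in\Omega=[0,1]^n$ by
$$
o_t=f(s_t),\qquad a_t=\pi(s_t)+\eta_t .
$$
We take $\pi$ to be real-valued. Appendix B.1 extends Theorems 1 and 2, with the same bounds, to action chunks and to conditional action distributions. Section 3 treats policies as functions of the state. The map $f$ and the noise $\eta_t$ return in Section 4.

**Effects.** The effect of a set $S\subseteq[n]$ is the largest change that an intervention on $S$ can produce:
$$
\operatorname{Eff}_\pi(S)=\max\{|\pi(s)-\pi(s')| : s,s'\in\Omega,\ s_j=s'_j\text{ for all } j\notin S\}.
$$
A set $J$ *separates $\pi$ at level $\varepsilon$* if $\operatorname{Eff}_\pi([n]\setminus J)\le\varepsilon$. In that case $\pi$ is uniformly within $\varepsilon$ of $\pi(s_J,0)$.

**Soft sparsity.** For $v\in\mathbb R^n$, let
$$
\tau_k(v)=\min_{|S|\le k}\sum_{j\notin S}|v_j|
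$$
be the mass outside its $k$ largest entries. Fix $\delta\in(0,1/2]$. For an integer $k\ge1$ and for $p\in(0,1)$, define
$$
\begin{aligned}
\mathcal S_{k,\delta}&=\{\pi\in C^1(\Omega): |\pi|\le1,\ \|\nabla\pi\|_1\le1,\ \tau_k(\nabla\pi)\le\delta\ \text{ on }\Omega\},\\
\mathcal P_p&=\{\pi\in C^1(\Omega): |\pi|\le1,\ \|\nabla\pi\|_p\le1\ \text{ on }\Omega\}.
\end{aligned}
$$
The first constraint is the Jacobian version of a top-$k$ routing loss. The bounds equal to $1$ fix the unit of action. No partial derivative has to vanish, and no modulus of continuity is imposed on the gradient.

For $\mathcal P_p$, we set $\alpha=p/(1-p)$ and $k=\lceil\delta^{-\alpha}\rceil$. Then $\mathcal P_p\subseteq\mathcal S_{k,\delta}$ by (4) in Appendix A. Throughout, $\mathcal C$ denotes either class.

**Overlap.** A law $\mu$ on $\Omega$ has *overlap* $c\in(0,1]$ if, for each $j$, the conditional law of $s_j$ given the other coordinates almost surely dominates $c$ times Lebesgue measure. The demonstrations have overlap $c$ if, for some filtration $(\mathcal F_t)$ to which $(s_t,\eta_t)$ is adapted, the law of $s_t$ given $\mathcal F_{t-1}$ almost surely has overlap $c$.

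**Complexity.** Our bounds use the quantity
$$
\Lambda_c=\begin{cases}k\log\dfrac{2}{c\delta}&\text{for }\mathcal C=\mathcal S_{k,\delta},\\[2mm] \delta^{-p/(1-p)}\log\dfrac2c&\text{for }\mathcal C=\mathcal P_p.\end{cases}
$$
Constants denoted by $C$, $c_0$ and $\delta_0$ are positive. They are absolute for $\mathcal S_{k,\delta}$ and depend only on $p$ for $\mathcal P_p$.

## 3 Theory

### 3.1 Separation without soft sparsity

Three natural constraints leave a learner free to depend on every nuisance variable.

**Proposition 1.** *Fix any $N<2^n$ states. In each case below, there are a demonstrator $\pi$ and a learner $\hat\pi$ that agree on these states, although each variable $j\ge2$ has effect $0$ on $\pi$ and effect at least $1/16$ on $\hat\pi$.*

1. *$\pi=0$, and $\hat\pi$ is $C^\infty$ with $\|\nabla\hat\pi\|_1\le1$ everywhere.*
2. *$\pi=0$, and $\hat\pi$ is continuous and piecewise linear, with $\|\nabla\hat\pi\|_1\le1$ and $\tau_1(\nabla\hat\pi)=0$ almost everywhere.*
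3. *$\pi(s)=s_1$, and $\hat\pi$ reads one coordinate of an encoder that is a smooth diffeomorphism of $\Omega$.*

**Proof sketch.** One of the $2^n$ open subcubes of side $1/2$ contains no demonstration, and we place a bump there. This is the usual fooling-function argument from approximation theory. Details are in Appendix A.1.

**Implication.** An $\ell_1$ Jacobian constraint does not exclude spurious causes. Neither does a hard router that uses one variable at a time, since the choice of that variable can depend on all the others. A sparse head on an unconstrained encoder fails as well. We therefore constrain the gradient of the whole policy and require it to be continuous.

### 3.2 Separation under soft sparsity

**Theorem 1 (uniform separation).** *For each $c\in(0,1]$ there is an integer $K\le e^{C\Lambda_c}$, independent of $n$, with the following property. For every $\pi\in\mathcal C$ and every law $\mu$ with overlap $c$, the set*
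$$
J=\{j:\ \mathbb E_\mu|\partial_j\pi|>1/K\}
$$
*has fewer than $K$ elements, and*
$$
|\pi(s)-\pi(s')|\le8\delta\qquad\text{for all }s,s'\in\Omega\text{ with }s_J=s'_J .
$$
*In particular, taking $\mu$ uniform, $\pi$ is separated at level $8\delta$ by at most $(2/\delta)^{Ck}$ variables if $\pi\in\mathcal S_{k,\delta}$, and by at most $\exp(C\delta^{-p/(1-p)})$ variables if $\pi\in\mathcal P_p$.*

**Proof sketch.** Move from a state $x$ toward any state $y$, pausing at each instant the $k$ coordinates with the largest derivatives. The action changes by at most $2\delta$, and all but $2k$ coordinates arrive. Thus every approximate level set comes within Hamming distance $2k$ of every state.

A dimension-free comparison of Hamming and sup-norm neighborhoods then shows that a slightly larger level set has probability at least $e^{-C\Lambda_c}$. The same holds for the difference of two policies. Consequently, a small set of variables that has a large effect at one state has a noticeable average gradient.

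The average gradients sum to at most $1$, which bounds the number of variables involved. This final count follows Simon (1983) and Nisan & Szegedy (1994). Details are in Appendices A.2 and A.3.

**Discussion on assumptions.** The existence of a small separating set involves no distribution. Overlap is needed only to read the set off from $\mu$. It permits strong dependence among the latent variables and is preserved by mixing over hidden regimes (Appendix B.2).

**Implication.** One may rank variables by mean absolute gradient, keep the top $K$, and overwrite all the others without refitting. Cheng et al. (2026) use such a ranking and masking for a linear head. Theorem 1 justifies it for nonlinear policies whose active variables change with the state.

It also shows that, among bounded gradient constraints, linear policies give the only obstruction to separation.

**Corollary 1.** *For each $n$, let $V_n$ be a nonempty subset of the unit $\ell_1$ ball of $\mathbb R^n$. The following are equivalent.*

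1. *For each $\varepsilon>0$ there is $K$ such that, for all $n$, every $C^1$ function with $\nabla\pi(\Omega)\subseteq V_n$ is separated at level $\varepsilon$ by at most $K$ variables.*
2. *The same statement holds for linear functions.*
3. *$\sup_n\sup_{v\in V_n}\tau_k(v)\to0$ as $k\to\infty$.*

Theorem 1 concerns a single policy. The next result compares a learner with the demonstrator. For $\beta\in(0,1)$ and a sufficiently large $C$, put
$$
N_0=e^{C\Lambda_c}\Big(\log\frac n\beta+e^{Ck\Lambda_1}\Big). \tag{1}
$$

**Theorem 2 (from demonstrations to all states).** *Suppose that the demonstrations have overlap $c$ and $N\ge N_0$. With probability at least $1-\beta$, all pairs $\pi,\hat\pi\in\mathcal C$ satisfy*
$$
\max_{s\in\Omega}|\hat\pi(s)-\pi(s)|\ \le\ \max_{t\le N}|\hat\pi(s_t)-\pi(s_t)|+100\delta. \tag{2}
$$

**Proof sketch.** The largest disagreement between two policies is nearly attained with probability at least $e^{-C\Lambda_c}$. It remains to take a union bound. Up to $O(\delta)$, a policy is determined by its separating set and its values on a small Hamming ball in those variables. Only the choice of the set depends on $n$. Details are in Appendix A.4.

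**Implication.** Suppose that a learner in $\mathcal C$ matches the demonstrator within $\varepsilon$ on the demonstrated states. Then, simultaneously for all $2^n$ sets $S$,
$$
|\operatorname{Eff}_{\hat\pi}(S)-\operatorname{Eff}_\pi(S)|\le2\varepsilon+200\delta .
$$
The learner therefore responds to the true causes and is nearly invariant to every intervention on the nuisance variables. This holds however it was trained.

### 3.3 Optimality

The error in Theorem 1 must be of order $\delta$. The function $(\delta/n)\sum_js_j$ lies in $\mathcal S_{k,\delta}$, and the complement of any $K$ variables has effect $\delta(1-K/n)$. The exponents also have the right order.

**Theorem 3.** *Let $\delta\le\delta_0$ and $k\ge2$. For all sufficiently large $n$, the following hold, where in parts 2 and 3 the states are independent and uniform.*

1. *Some $\pi\in\mathcal C$ is not separated at level $8\delta$ by any set of fewer than $e^{c_0\Lambda_1}$ variables.*
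2. *If $N\le e^{c_0\Lambda_1}\log n$, then with probability at least $1/2$ some pair in $\mathcal C$ violates (2).*
3. *Suppose that the noise is independent $\mathcal N(0,\sigma^2)$ and $N\le\sigma^2e^{c_0\Lambda_1}\log n$. Then for every estimator, even one that observes the states, there is $\pi\in\mathcal C$ on which its uniform error exceeds $100\delta$ with probability at least $1/2$.*

**Proof sketch.** A few variables encode an address that selects one of exponentially many other variables. A bump that is Lipschitz in the sup norm makes this selection smooth, with an $\ell_1$ gradient bound independent of the address length. Details are in Appendix A.5.

**Implication.** Under an $\ell_p$ constraint with $p<1$, the worst-case number of causes at accuracy $\delta$ is $\exp(\Theta(\delta^{-p/(1-p)}))$. At $p=1$ no bound independent of $n$ exists, and the number of demonstrations needed for (2) jumps from logarithmic to exponential in $n$.

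## 4 Estimation method

**Estimation principle.** The learner chooses a policy $h$ on the observation set $\mathcal O=f(\Omega)$, and $h$ includes both encoder and action head. We need $h\circ f\in\mathcal C$. The learner can ensure this without knowing $f$ if each observed coordinate depends softly on few latent variables. Indeed, the chain rule and the subadditivity of $x\mapsto x^p$ give, for $C^1$ maps,
$$
\|\nabla(h\circ f)(s)\|_p\le\|\nabla h(f(s))\|_p\,\max_i\|\nabla f_i(s)\|_p . \tag{3}
$$
Thus, if $\|\nabla f_i\|_p\le B$ for all $i$, every $h$ with $|h|\le1$ and $\|\nabla h\|_p\le1/B$ satisfies $h\circ f\in\mathcal P_p$. Theorem 2 applies to all such policies at once.

**Noisy demonstrations.** We use a minimum-distance construction in the style of Yatracos (1985). Let $\mathcal H$ be the learner's class of policies on $\mathcal O$. The set $\mathcal O$ is taken as known, which corresponds to the assumption in Cheng et al. (2026) that the world model has the correct image.

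Choose a maximal subset $\mathcal H_0\subseteq\mathcal H$ whose members are more than $23\delta$ apart in the sup norm on $\mathcal O$. For $h,h'\in\mathcal H_0$ and noise level $\sigma$, define
$$
A_{h,h'}=\{t:h(o_t)-h'(o_t)\ge49\delta\},\qquad m=1+\frac{2\sigma^2}{\delta^2}\log\frac{4|\mathcal H_0|^2}{\beta}.
$$
Return any $\hat h\in\mathcal H_0$ such that
$$
\Big|\frac1{|A|}\sum_{t\in A}\big(a_t-\hat h(o_t)\big)\Big|\le24\delta\qquad\text{for every }A=A_{h,h'}\text{ with }|A|\ge m .
$$

**Theorem 4.** *Suppose that $h\circ f\in\mathcal C$ for all $h\in\mathcal H$ and that $\pi=h^*\circ f$ for some $h^*\in\mathcal H$. Let the demonstrations have overlap $c$, and assume $\mathbb E[e^{\lambda\eta_t}\mid\mathcal F_{t-1},s_t]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$. If $N\ge(1+\sigma^2)N_0$, then with probability at least $1-\beta$ an output exists, and every possible output satisfies $\|\hat h\circ f-\pi\|_\infty\le100\delta$.*

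The proof is in Appendix A.6.

**Closed-loop success.** On this event, run the learner and the demonstrator for $T$ steps with independent $\mathcal N(0,\sigma^2)$ action noise, where $\sigma>0$. The test environment has the same observation map, but its initial law and dynamics on $\Omega$ are arbitrary. By the chain rule, the relative entropy between the two trajectory laws is at most $T(100\delta)^2/(2\sigma^2)$. By Pinsker's inequality, their success probabilities on any task differ by at most $50\delta\sqrt T/\sigma$. No density ratio between test and training states appears.

## 5 Conclusion

For a continuously differentiable policy, soft sparsity at each state implies one bounded set of causes for all states. Logarithmically many demonstrations then determine the effects of all interventions, even when the latent variables are dependent.

The results have limits. The constraint concerns gradients and must hold throughout the state space, so we do not claim that the attention penalty of CWAM enforces it. We recover the policy and its causal effects, but not the latent coordinates themselves. The estimator is not computationally efficient, and we report no experiments. Two questions remain open: whether the additive term $e^{Ck\Lambda_1}$ in (1) can be removed, and whether a router that reads variables sequentially can reach error $O(\delta)$ with a number of reads polynomial in $k$ and $1/\delta$.

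## References

- T. Austin. On the failure of concentration for the $\ell_\infty$-ball. *Israel J. Math.*, 2016.
- H. Cai, D. McKenzie, W. Yin, Z. Zhang. Zeroth-order regularized optimization (ZORO): Approximately sparse gradients and adaptive sampling. *SIAM J. Optim.*, 2022.
- J. Cheng, J. Tang, F. Feng, H. I. Christensen, Y. Zheng. CausalWAM: Learning the causes of actions in world action models. arXiv:2610.42096, 2026.
- P. de Haan, D. Jayaraman, S. Levine. Causal confusion in imitation learning. *NeurIPS*, 2019.
- R. DeVore, G. Petrova, P. Wojtaszczyk. Approximation of functions of few variables in high dimensions. *Constr. Approx.*, 2011.
- E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.
- P. Gopalan, N. Nisan, R. Servedio, K. Talwar, A. Wigderson. Smooth Boolean functions are easy: Efficient algorithms for low-sensitivity functions. *ITCS*, 2016.
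- S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.
- S. Matthes, Z. Han, H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.
- B. Maurey. Some deviation inequalities. *Geom. Funct. Anal.*, 1991.
- N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity*, 1994.
- S. Pitis, E. Creager, A. Garg. Counterfactual data augmentation using locally factored dynamics. *NeurIPS*, 2020.
- M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 1995.
- Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.*, 1985.
- Y. Zheng, I. Ng, K. Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. *NeurIPS*, 2022.
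- Y. Zheng, Z. Li, S. Fan, A. G. Wilson, K. Zhang. Diverse dictionary learning. arXiv:2604.17568, 2026a.
- Y. Zheng, F. Feng, Y. Li, S. Xie, K. Murphy, K. Zhang. From generalist to specialist representation. arXiv:2605.12733, 2026b.

## A Proofs

**Notation.**

| Symbol | Meaning |
|---|---|
| $d_H(x,y)$ | Number of coordinates in which $x$ and $y$ differ |
| $d_H(y,E)$ | Minimum of $d_H(y,x)$ over $x\in E$ |
| $E^r$ | Points of $\Omega$ at sup-norm distance at most $r$ from $E$ |
| $[x,y]$ | The box of points $z$ with each $z_j$ between $x_j$ and $y_j$ |
| $y^{j\leftarrow t}$ | The point $y$ with coordinate $j$ replaced by $t$ |

We use three elementary facts. First, $\tau_{2l}(v-w)\le\tau_l(v)+\tau_l(w)$. Second, a function on $\Omega$ with $\|\nabla g\|_1\le L$ is $L$-Lipschitz in the sup norm. Third, we have Stechkin's estimate: if $\|v\|_p\le1$, then
$$
\|v\|_1\le1\qquad\text{and}\qquad\tau_l(v)\le l^{-1/\alpha}\quad\text{for all }l\ge1. \tag{4}
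$$
Indeed, each entry outside the largest $l$ has $|v_j|\le l^{-1/p}$, and hence $|v_j|\le l^{-(1-p)/p}|v_j|^p$.

We also fix a bump function. For each $d$, mollify $\min\{1,(3/2-4\|x\|_\infty)_+\}$ at a radius below $1/8$. This gives $b\in C^\infty(\mathbb R^d)$, compactly supported in $(-1/2,1/2)^d$, with
$$
0\le b\le1,\qquad b(0)=1,\qquad\|\nabla b\|_1\le4. \tag{5}
$$

### A.1 Proof of Proposition 1

Bisect every coordinate. Some resulting open cube contains none of the $N$ states. Let $z$ be its center and put $g(s)=b(2(s-z))/8$. Then $\|\nabla g\|_1\le1$, $g(z)=1/8$, and $g$ vanishes outside that cube. In particular, $g(z^{j\leftarrow1/2})=0$ for every $j$.

For part 1, take $\hat\pi=g$. For part 2, take $\hat\pi(s)=(1/4-\|s-z\|_\infty)_+$.

For part 3, let $\phi(s)=(s_1+g(s)/2,s_2,\dots,s_n)$ and $\hat\pi=\phi_1$. On each segment of $\Omega$ in the first direction, $\phi$ fixes the endpoints and has $\partial_1\phi_1\ge1/2$. It is therefore a diffeomorphism of $\Omega$.

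In each case, comparing $z$ with $z^{j\leftarrow1/2}$ gives the stated effect. ∎

### A.2 Three lemmas

**Lemma 1 (few coordinates suffice to reach a value).** *Let $g\in C^1(\Omega)$ satisfy $\tau_l(\nabla g)\le\theta$ on $\Omega$. If $x,y\in\Omega$ and $\|x-y\|_\infty\le r$, there is $z\in[x,y]$ with*
$$
d_H(z,y)\le2l\qquad\text{and}\qquad|g(z)-g(x)|\le2r\theta .
$$

*Proof.*

*Step 1 (a walk with pauses).* Fix an integer $m\ge1$. Start at $x$ and perform $2m$ rounds. In each round, pause a set of at most $l$ coordinates attaining the minimum in $\tau_l(\nabla g)$ at the current point. Advance by $(y_j-x_j)/m$ each other coordinate $j$ that has not yet reached $y_j$. The walk stays in $[x,y]$. Let $z_m$ be its endpoint.

*Step 2 (most coordinates arrive).* A coordinate that has not arrived was advanced fewer than $m$ times, so it was paused more than $m$ times. There are at most $2ml$ pauses in total. Hence $d_H(z_m,y)\le2l$.

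*Step 3 (the value changes little).* Let
$$
\omega(\rho)=\max\{\|\nabla g(u)-\nabla g(v)\|_1:\ u,v\in\Omega,\ \|u-v\|_\infty\le\rho\}.
$$
Each increment has sup norm at most $r/m$ and vanishes on the paused coordinates. It therefore changes $g$ by at most $(r/m)(\theta+\omega(r/m))$. Summing over the rounds,
$$
|g(z_m)-g(x)|\le2r\big(\theta+\omega(r/m)\big).
$$
By uniform continuity, $\omega(r/m)\to0$ as $m\to\infty$. The set $\{z\in[x,y]:d_H(z,y)\le2l\}$ is compact, so a limit point of $(z_m)$ has the required properties. ∎

The next proof treats one coordinate at a time, as in Maurey (1991) and Talagrand (1995). It compares two kinds of neighborhood and does not need a product measure.

**Lemma 2 (Hamming and sup-norm neighborhoods).** *Let $\mu$ have overlap $c$, let $E\subseteq\Omega$ be nonempty and compact, and let $0<r\le1$. Then*
$$
\int(cr)^{d_H(y,E)}\,d\mu(y)\le\mu(E^r).
$$
*In particular, $\mu(E^r)\ge(cr)^q\,\mu\{y:d_H(y,E)\le q\}$ for every $q\ge0$.*

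*Proof.*

*Step 1 (one dimension).* Let $\nu$ be a probability measure on $[0,1]$ that dominates $c$ times Lebesgue measure. Let $F\subseteq[0,1]$ be nonempty and closed. If some point is farther than $r$ from $F$, the segment joining it to its nearest point of $F$ contains an interval of length $r$ inside $F^r\setminus F$. Otherwise $F^r=[0,1]$. In both cases,
$$
\nu(F^r)\ge(1-cr)\nu(F)+cr .
$$
Let $h\ge0$ be bounded and upper semicontinuous on $[0,1]$. Apply this inequality to $F=\{h\ge u\}$ and integrate over $0<u\le\max h$. This gives
$$
\int\max_{|t-y|\le r}h(t)\,d\nu(y)\ \ge\ \int\big[(1-cr)h+cr\max h\big]\,d\nu\ \ge\ \int\max\{h,\ cr\max h\}\,d\nu. \tag{6}
$$

*Step 2 (coordinate operators).* For bounded upper semicontinuous $h\ge0$ on $\Omega$, define
$$
H_jh(y)=\max\Big\{h(y),\ cr\max_th(y^{j\leftarrow t})\Big\},\qquad M_jh(y)=\max_{|t-y_j|\le r}h(y^{j\leftarrow t}),
$$
with $t$ ranging in $[0,1]$. Both operators preserve this class of functions. Each has the form $h\mapsto\max_tw(y_j,t)h(y^{j\leftarrow t})$ with $w\ge0$, so operators with different indices commute. Conditioning on all coordinates except $j$ and using (6) gives
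$$
\int H_jh\,d\mu\le\int M_jh\,d\mu .
$$

*Step 3 (exchange).* Start with $H_1\cdots H_n\mathbf 1_E=(cr)^{d_H(\cdot,E)}$. For $j=1,\dots,n$, commute $H_j$ to the outermost position and replace it by $M_j$. No replacement decreases the integral. The final function is $M_1\cdots M_n\mathbf 1_E=\mathbf 1_{E^r}$. ∎

**Lemma 3 (every attained value has mass).** *There is $\gamma_c\in[e^{-C\Lambda_c},1]$, independent of the dimension, with the following property. If $u,v\in\mathcal C$, $g=u-v$, $x\in\Omega$, and $\mu$ has overlap $c$, then*
$$
\mu\{y:|g(y)-g(x)|\le5\delta\}\ge\gamma_c .
$$

*Proof.* For both classes, $g$ is $2$-Lipschitz in the sup norm.

*Step 1 (the class $\mathcal S_{k,\delta}$).* Here $\tau_{2k}(\nabla g)\le2\delta$. By Lemma 1 with $r=1$, every point of $\Omega$ is within Hamming distance $4k$ of the compact set $E=\{|g-g(x)|\le4\delta\}$. Lemma 2 gives $\mu(E^{\delta/2})\ge(c\delta/2)^{4k}$. On $E^{\delta/2}$ we have $|g-g(x)|\le5\delta$. So we may take $\gamma_c=e^{-4\Lambda_c}$.

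*Step 2 (a sequence of scales for $\mathcal P_p$).* Step 1 would lose a factor $\log(1/\delta)$ in the exponent for this class, so we use several radii. Put $r_i=4^{-i}$, and let $I$ be the least integer with $r_I\le\delta/2$. Define
$$
l_i=\big\lceil(2^{1-i}/\delta)^\alpha\big\rceil,\qquad E_i=\big\{|g-g(x)|\le4\delta(1-2^{-i})\big\}.
$$
Each $E_i$ is compact and contains $x$. By (4),
$$
\tau_{2l_i}(\nabla g)\le2l_i^{-1/\alpha}\le2^i\delta .
$$
Let $y\in E_i^{r_i}$, and choose $x'\in E_i$ within distance $r_i$ of $y$. Lemma 1 gives $z$ with $d_H(z,y)\le4l_i$ and
$$
|g(z)-g(x')|\le2r_i\,2^i\delta=2^{1-i}\delta .
$$
Hence $z\in E_{i+1}$. This shows that $E_i^{r_i}\subseteq\{d_H(\cdot,E_{i+1})\le4l_i\}$, and Lemma 2 yields
$$
\mu\big(E_{i+1}^{r_{i+1}}\big)\ge(cr_{i+1})^{4l_i}\,\mu\big(E_i^{r_i}\big).
$$

*Step 3 (summing the costs).* We have $E_0^{r_0}=\Omega$, and $|g-g(x)|\le5\delta$ on $E_I^{r_I}$. We may therefore take $\gamma_c=\prod_{i<I}(cr_{i+1})^{4l_i}$. Since $\log\frac1{cr_{i+1}}\le2(i+1)\log\frac2c$,
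$$
\log\frac1{\gamma_c}\le8\log\frac2c\,\Big[(2/\delta)^\alpha\sum_{i\ge0}(i+1)2^{-\alpha i}+I^2\Big]\le C\delta^{-\alpha}\log\frac2c .
$$
The last inequality uses $I\le1+\log_4(2/\delta)$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

*Step 1 (the threshold).* Set
$$
K=\Big\lceil\frac{3k}{\delta\,\gamma_c\,c^{2k}}\Big\rceil .
$$
For both classes, each of $k$, $\log(1/\delta)$ and $k\log(1/c)$ is at most $C\Lambda_c$. Hence $K\le e^{C\Lambda_c}$. Since $\sum_j\mathbb E_\mu|\partial_j\pi|\le1$, we have $|J|<K$.

*Step 2 (resampling a small set).* Fix $R\subseteq[n]\setminus J$ with $|R|\le2k$. On the cube $\Omega\times[0,1]^R$, define
$$
g(s,w)=\pi(s)-\pi(w,s_{[n]\setminus R}).
$$
Let $s\sim\mu$, and let $w$ be uniform and independent of $s$. Write $R=\{j_1,\dots,j_q\}$. Let $s^{(i)}$ be $s$ with coordinates $j_1,\dots,j_i$ replaced by those of $w$.

By overlap, replacing one coordinate by an independent uniform variable sends $\mu$ to a measure dominated by $\mu/c$. This operation on measures is linear and preserves order. The law of $s^{(i)}$ is therefore dominated by $c^{-i}\mu$.

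Bound the $i$th increment by the integral of $|\partial_{j_i}\pi|$ over the whole segment in direction $j_i$. Since coordinate $j_i$ of $s^{(i)}$ is uniform and independent of its other coordinates,
$$
\mathbb E|\pi(s^{(i)})-\pi(s^{(i-1)})|\le\mathbb E|\partial_{j_i}\pi(s^{(i)})|\le c^{-i}/K .
$$
Summing over $i$ gives
$$
\mathbb E|g|\le\frac{2k}{c^{2k}K}<\delta\gamma_c. \tag{7}
$$

*Step 3 (small sets have small effects).* The function $g$ is a difference of two members of $\mathcal C$ in dimension $n+|R|$. Indeed, their gradients are gradients of $\pi$, rearranged and padded with zeros. The law of $(s,w)$ has overlap $c$.

Suppose that $\operatorname{Eff}_\pi(R)\ge6\delta$. Then $|g|\ge6\delta$ somewhere, and Lemma 3 gives $\Pr(|g|\ge\delta)\ge\gamma_c$. This contradicts (7). Thus $\operatorname{Eff}_\pi(R)<6\delta$.

*Step 4 (all remaining variables at once).* Let $s_J=s'_J$. Lemma 1 gives $z\in[s',s]$ with $d_H(z,s)\le2k$ and $|\pi(z)-\pi(s')|\le2\delta$. Since $z_J=s_J$, the points $z$ and $s$ differ on a set $R$ to which Step 3 applies. Therefore $|\pi(s)-\pi(s')|\le6\delta+2\delta=8\delta$. ∎

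*Proof of Corollary 1.* Statement 1 contains statement 2. For $\pi(s)=\langle v,s\rangle$, we have $\operatorname{Eff}_\pi([n]\setminus J)=\sum_{j\notin J}|v_j|$, so 2 implies 3.

Assume 3. Put $\delta=\min\{\varepsilon/8,1/2\}$, and choose $k$ such that $\tau_k\le\delta$ on every $V_n$. Then $\pi-\pi(0)\in\mathcal S_{k,\delta}$, and Theorem 1 with uniform $\mu$ gives 1. ∎

### A.4 Proof of Theorem 2

Gopalan et al. (2016) showed that a Boolean function of low sensitivity is determined by its values on a small Hamming ball. The next lemma uses an approximate analogue that follows from Lemma 1.

**Lemma 4.** *The class $\mathcal C$ can be partitioned into at most $e^D$ parts of sup-norm diameter at most $23\delta$, where*
$$
D\le e^{C\Lambda_1}\log n+e^{Ck\Lambda_1}.
$$

*Proof.*

*Step 1 (labels).* Take $K$ from Theorem 1 with $c=1$. For each $\pi\in\mathcal C$, choose a set $J$ of exactly $\min\{K,n\}$ variables that separates it at level $8\delta$. This is possible because any superset of a separating set also separates.

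Let $G_J$ consist of the points of $\Omega$ that vanish outside $J$, have at most $4k$ nonzero coordinates, and have all coordinates in $\delta\mathbb Z$. Then $|G_J|\le(2K/\delta)^{4k}$. Label $\pi$ by $J$ and by the integers $\lfloor\pi(y)/\delta\rfloor$ for $y\in G_J$. Each integer takes at most $3/\delta$ values. The logarithm of the number of labels is thus at most
$$
D=K\log n+(2K/\delta)^{4k}\log(3/\delta),
$$
which satisfies the stated bound.

*Step 2 (diameter).* Let $u,v$ have the same label, and put $g=u-v$. Fix $x\in\Omega$ and let $x'=(x_J,0)$. Separation gives $|g(x)-g(x')|\le16\delta$.

Since $\tau_{2k}(\nabla g)\le2\delta$, Lemma 1 gives $z\in[x',0]$ with at most $4k$ nonzero coordinates and $|g(x')-g(z)|\le4\delta$. Round each coordinate of $z$ down to a multiple of $\delta$ to obtain $y\in G_J$. Then $|g(z)-g(y)|\le2\delta$ and $|g(y)|\le\delta$. Adding these bounds gives $|g(x)|\le23\delta$. ∎

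*Proof of Theorem 2.*

*Step 1 (representatives).* Choose one representative from each part in Lemma 4. For two representatives $u,v$, apply Lemma 3 at a maximizer of $|u-v|$. Conditionally on $\mathcal F_{t-1}$, the event
$$
|(u-v)(s_t)|\ge\|u-v\|_\infty-5\delta \tag{8}
$$
has probability at least $\gamma_c$. It therefore fails for all $t\le N$ with probability at most $e^{-\gamma_cN}$. By a union bound, every pair satisfies (8) for some $t$, except with probability at most $e^{2D-\gamma_cN}$. This is at most $\beta$ by (1).

*Step 2 (all policies).* On this event, let $u,v$ represent $\hat\pi,\pi$, and let $t$ satisfy (8). Then
$$
\|\hat\pi-\pi\|_\infty\le\|u-v\|_\infty+46\delta\le|(u-v)(s_t)|+51\delta\le|(\hat\pi-\pi)(s_t)|+97\delta .
$$
This implies (2). ∎

### A.5 Proof of Theorem 3

The construction is a smooth version of the Boolean address function.

*Step 1 (addressing).* Put $a=300\delta$. Fix a smooth $\psi:[0,1]\to[0,1]$ with $\psi=0$ on $[0,1/2]$, $\psi(1)=1$ and $|\psi'|\le3$. Divide $[0,1]^d$ into $M^d$ cubes $Q$ of side $1/M$, with centers $z_Q$. For $j>d$, define
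$$
\pi_{Q,j}(s)=a\,b\big(M(s_{1:d}-z_Q)\big)\,\psi(s_j).
$$
By (5), its gradient has at most $d+1$ nonzero entries and has $\ell_1$ norm at most $a(4M+3)\le7aM$. The same holds for any sum with one term per cube, because the terms have disjoint supports.

*Step 2 (parameters).* For $\mathcal S_{k,\delta}$, choose $d=k-1$ and $M=\lfloor1/(7a)\rfloor$. For $\mathcal P_p$, choose $M=2$ and $d+1=\lfloor(14a)^{-\alpha}\rfloor$. In the second case, Hölder's inequality bounds the $\ell_p$ norm of the gradient by $(d+1)^{1/\alpha}\,14a\le1$.

For small enough $\delta_0$ and $c_0$, all these functions lie in $\mathcal C$, and $M^d\ge4e^{c_0\Lambda_1}$. Put $n'=n-d$, and take $n$ large enough that $n'\ge\max\{M^d,16,\sqrt n\}$.

*Step 3 (part 1).* Assign distinct indices $j(Q)>d$ to the cubes, and let $\pi=\sum_Q\pi_{Q,j(Q)}$. Each of these $M^d$ variables has effect $a>8\delta$. Every set that separates $\pi$ at level $8\delta$ must contain all of them.

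*Step 4 (part 2).* Some open cube $Q$ contains the first $d$ coordinates of at most $N/M^d\le\frac12\log_2n'$ demonstrations. Condition on the first $d$ coordinates of all demonstrations and fix such a $Q$.

For each $j>d$, consider the event that all demonstrations in $Q$ have $j$th coordinate at most $1/2$. These events are independent, and each has probability at least $1/\sqrt{n'}$. With probability at least $1-e^{-\sqrt{n'}}\ge1/2$, one of them occurs. For that $j$, the function $\pi_{Q,j}$ vanishes at every demonstration and has sup norm $300\delta$. Together with the zero function, it violates (2).

*Step 5 (part 3).* Fix a cube $Q$. The $n'$ functions $\pi_{Q,j}$ are pairwise $300\delta$ apart, so an estimate within $100\delta$ determines $j$. The relative entropy of the data law under $\pi_{Q,j}$ with respect to the law under the zero function is at most
$$
\frac{Na^2}{2\sigma^2M^d}\le\frac14\log n' .
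$$
This also bounds the mutual information between the data and a uniformly random $j$. By Fano's inequality, every estimator of $j$ has average error probability at least $1-\frac14-\frac{\log2}{\log n'}\ge\frac12$. ∎

### A.6 Proof of Theorem 4

Distinct members of $\mathcal H_0$, composed with $f$, lie in different parts of Lemma 4. Hence $|\mathcal H_0|\le e^D$. By maximality, some $h_0\in\mathcal H_0$ is within $23\delta$ of $h^*$.

*Step 1 (noise).* We may assume $\sigma>0$, since this step is trivial otherwise. Fix $A=A_{h,h'}$. Whether $t\in A$ is determined by $s_t$, so
$$
\exp\Big(\lambda\sum_{t\in A}\eta_t-\tfrac12\lambda^2\sigma^2|A|\Big)
$$
has expectation at most $1$. Markov's inequality with $\lambda=\pm\delta/\sigma^2$ gives
$$
\Pr\Big(|A|\ge m,\ \Big|\sum_{t\in A}\eta_t\Big|>\delta|A|\Big)\le2e^{-m\delta^2/(2\sigma^2)} .
$$
By the choice of $m$, with probability at least $1-\beta/2$ this event occurs for no pair. In that case $h_0$ passes every test, so an output exists.

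*Step 2 (distant pairs are tested).* Suppose that $h-h'\ge54\delta$ somewhere on $\mathcal O$. By Lemma 3, each $t$ belongs to $A_{h,h'}$ with conditional probability at least $\gamma_c$. Thus $\mathbb E\,e^{-|A_{h,h'}|}\le e^{-(1-1/e)\gamma_cN}$, and Markov's inequality gives
$$
\Pr\big(|A_{h,h'}|<\gamma_cN/2\big)\le e^{-\gamma_cN/8}.
$$
Since $\delta^{-2}\le e^{C\Lambda_c}$, the assumption on $N$ ensures that $\gamma_cN/2\ge m$ and $e^{2D-\gamma_cN/8}\le\beta/2$. With probability at least $1-\beta/2$, every such pair therefore has $|A_{h,h'}|\ge m$.

*Step 3 (conclusion).* Work on both events, and let $\hat h$ be an output. If $\|\hat h-h_0\|_\infty\ge54\delta$, then $A_{\hat h,h_0}$ or $A_{h_0,\hat h}$ has at least $m$ elements. On that set, the mean residuals of $\hat h$ and $h_0$ differ by at least $49\delta$. Both have absolute value at most $24\delta$, which is a contradiction. Hence
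$$
\|\hat h\circ f-\pi\|_\infty\le54\delta+23\delta\le100\delta .
$$
This proves the theorem. ∎

## B Supplementary discussions

### B.1 Action chunks and action distributions

Let $\pi$ be a $C^1$ map from $\Omega$ into the unit ball of a real Banach space $X$. Impose either gradient constraint on the vector $(\|\partial_j\pi(s)\|_X)_{j\le n}$. For every linear functional $\ell$ of norm at most $1$, we have $|\partial_j(\ell\circ\pi)|\le\|\partial_j\pi\|_X$. Hence $\ell\circ\pi\in\mathcal C$.

The set $J=\{j:\mathbb E_\mu\|\partial_j\pi\|_X>1/K\}$ has fewer than $K$ elements. It contains the set that Theorem 1 assigns to each $\ell\circ\pi$. Taking the supremum over $\ell$ proves Theorem 1 in the norm of $X$. The event in Theorem 2 covers all scalar pairs at once, so the same supremum proves (2) in that norm.

The bounds therefore do not depend on the dimension of $X$. Taking $X$ finite-dimensional covers action chunks. Taking $X=L^1$, with $\pi(s)$ the conditional density of the action, gives guarantees in total variation for multimodal policies. No coupling between the noise of the learner and that of the demonstrator is needed.

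### B.2 Detailed discussion on main conditions

*Continuity of the gradient.* It is used in Step 3 of Lemma 1, and part 2 of Proposition 1 shows that it cannot be dropped. The function $\max_js_j$ illustrates why. It has one active variable almost everywhere, but raising many tied coordinates in turn still raises its value. By Theorem 1, every accurate smooth approximation of it in high dimension must have a large or widely spread gradient somewhere.

*The constraint at all states.* For a $C^1$ function and a law of full support, a gradient constraint from Section 2 holds everywhere as soon as it holds almost surely. Checking it only at the demonstrations is insufficient, since the bump in Proposition 1 has zero gradient at all of them. A learner can enforce it by construction. Applying (3) layer by layer bounds the $\ell_p$ gradient of a network with $C^1$, $1$-Lipschitz activations by the product, over layers, of the largest $\ell_p$ norm of a weight row.

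*Overlap.* A density proportional to $e^{-U}$ has overlap $c$ whenever changing one coordinate changes $U$ by at most $\log(1/c)$. Such a density may be exponentially small in $n$ on most of the cube. Overlap is equivalent to the linear inequalities $c\,T_j\mu\le\mu$, where $T_j$ replaces coordinate $j$ by an independent uniform variable. It is therefore preserved under mixtures over hidden regimes.

Some condition of this kind is necessary for Theorem 2. If the first two coordinates agree in every demonstration, the policies $s\mapsto s_1$ and $s\mapsto s_2$ cannot be distinguished. Consecutive frames of one episode need not have overlap given the past, but Theorem 2 only needs a subsequence of $N_0$ frames that does, such as one frame from each of $N_0$ sufficiently randomized episodes.
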